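# THE EXACT RATE OF THE MULTIPLIER ITERATION FOR NESTED KINKS IN CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

A maximum of $m\ge3$ functions can be bracketed into two-term maxima in many ways. Each bracketing gives a version of Bertsekas' approximation method, with one multiplier per kink. We find the worst-case rate of every version for convex functions with locally Lipschitz gradients on a polyhedron, assuming that the minima are attained and computed exactly, and that the penalty parameters $c_k$ are nondecreasing with bounded ratios. The exponent depends only on the number $\ell$ of two-term maxima having one of the given functions as an argument. With $\theta=(2^\ell-1)/(2^\ell-2)$ and $C_k=c_0+\dots+c_k$, the error in the optimal value is $O(C_k^{-2\theta})$. For strongly convex functions the error in the solution is $O(C_k^{-\theta})$. For every bracketing, both orders are attained on a strongly convex quadratic problem from suitable initial multipliers. For affine functions the optimal value and a dual solution are found in finitely many steps.

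## 1. Introduction

Bertsekas [2] proposed to minimize a function built from *simple kinks* $\gamma(t)=\max\{0,t\}$ by smoothing each kink separately and giving it a multiplier, which is updated as in the method of multipliers. Kinks may occur inside other kinks. In particular the method applies to the problem

$$\text{minimize } g(x)=\max\{f_1(x),\dots,f_m(x)\},\qquad\text{subject to } x\in Q\subset\mathbf R^n, \tag{1}$$

through the representation

$$g=f_1+\gamma[f_2-f_1+\gamma[\cdots+\gamma[f_m-f_{m-1}]\cdots]]. \tag{2}$$

It is argued in [2], for kinks that are not nested, that the update inherits the fast convergence of the method of multipliers. Good numerical results are reported there for (2) with $m=5$.

Formula (2) is only one way of bracketing a maximum. One could also use a balanced tree, for example. We ask whether this choice affects the rate of convergence, and how much acceleration the update can guarantee for each choice.

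A *bracketing* is a binary tree $T$ with root $r$ and leaves $1,\dots,m$. Its $m-1$ interior nodes will be called kinks. A kink $v$ has a left child $v'$ and a right child $v''$. We write $w\preceq v$ if $w$ is $v$ or lies below $v$. The smoothed kink of [2] is

$$\tilde\gamma(t,y,c)=\max_{0\le u\le1}\{ut-(u-y)^2/2c\},\qquad 0\le y\le1,\quad c>0. \tag{3}$$

It is continuously differentiable in $t$. The maximum is attained at $u=P(y+ct)$, where $P$ is the projection on $[0,1]$. Given $a\in\mathbf R^m$, $c>0$ and $y=(y^v)\in Y=[0,1]^{m-1}$, define numbers $G_v=G_v(a,y,c)$ by

$$G_j=a_j\ \text{ at a leaf},\qquad G_v=G_{v'}+\tilde\gamma(G_{v''}-G_{v'},y^v,c)\ \text{ at a kink}. \tag{4}$$

Put $f=(f_1,\dots,f_m)$. Starting from $y_0\in Y$, the method finds a minimizer $x_k$ in

$$d_k=\min_{x\in Q}G_r(f(x),y_k,c_k) \tag{5}$$

and then sets

$$y_{k+1}^v=P\big[y_k^v+c_k(G_{v''}-G_{v'})\big], \tag{6}$$

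with $G_{v'},G_{v''}$ evaluated at $(f(x_k),y_k,c_k)$. This is iteration (15) of [2], where we take the argument of each kink with the inner kinks already smoothed.

**Standing assumptions.** The functions $f_j$ are convex on $\mathbf R^n$ with locally Lipschitz gradients, $m\ge3$, and $Q$ is a polyhedron. Problem (1) has a solution $x^*$, with value $g^*$, and the minima in (5) are attained. For some $\beta\ge1$,

$$0<c_k\le c_{k+1}\le\beta c_k. \tag{7}$$

Both the constant and the geometric sequences used in [2] satisfy (7). We put $C_k=c_0+\dots+c_k$.

Call a kink *exposed* if at least one of its children is a leaf, and a *fork* otherwise. Let $\ell$ be the number of exposed kinks, and let

$$p=2^\ell,\qquad \theta=\frac{p-1}{p-2}. \tag{8}$$

We prove that

$$g^*-d_k=O(C_k^{-2\theta}),\qquad\text{and, for strongly convex } f_j,\quad |x_k-x^*|=O(C_k^{-\theta}).$$

We also prove that, *for every tree*, both orders are attained on some strongly convex quadratic problem. The depth of the tree therefore does not determine the exponent.

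An exposed kink has one or two leaf children, so $\lceil m/2\rceil\le\ell\le m-1$. Formula (2) has $\ell=m-1$ and is a worst bracketing. A best one is obtained by grouping the functions in pairs, with one left over if $m$ is odd, and combining the groups in any manner.

| $m$ | 3 | 4 | 5 | 8 |
|---|---|---|---|---|
| $\theta$ for (2) | 3/2 | 7/6 | 15/14 | 127/126 |
| $\theta$ for pairs | 3/2 | 3/2 | 7/6 | 15/14 |

For comparison, strongly convex problems have $|x_k-x^*|=O(1/c_k)$ with no update at all (Section 2). Thus for (2) with $m=5$ and $c_k=5^k$, the update raises the guaranteed exponent only from $1$ to $15/14$. If instead the maximum is smoothed in one piece, as in [5], one obtains the ordinary proximal method on the dual problem [16]. Under our assumptions that method converges linearly for constant $c_k$ and superlinearly for $c_k\to\infty$, by [12] and Lemma 2.2 below. The loss is caused by nesting, and it occurs only when the dual solution is not unique.

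The method of [2] was studied further in [4, 5, 13, 14]. To our knowledge, the rate estimates available for nested kinks require regularity conditions at the solution. The distance that underlies (4) is known in game theory as the dilated Euclidean distance [7, 8]. Last-iterate rates for a first order method with this distance were left open in [11]. The general theory of Bregman proximal methods gives the order $1/C_k$ for dual values [6, 18], and linear rates under an error bound where the distance is locally Euclidean [10].

Azizian, Iutzeler, Malick and Mertikopoulos [1] obtain sublinear rates from the growth exponent of the distance at an isolated solution, and our passage from an error bound to a rate follows the same pattern. Here, however, the distance to each fixed point grows at most quadratically. The exponent (8) is a property of the distance to a solution *set*. Exponents that double at each level are familiar from Sturm's error bounds [17], and our examples, like his, rest on repeated squaring.

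Section 2 collects the dual estimates, which are of a standard kind. Section 3 proves the upper bounds, and Section 4 shows that they are attained. Section 5 treats affine functions.

## 2. Some dual estimates

The letters $K$ and $\sigma$ denote positive constants that may change from line to line and never depend on $k$. We write $|\cdot|$ for the Euclidean norm. On the unit simplex $\Delta\subset\mathbf R^m$ we use the $l_1$-norm $\|\cdot\|$, also for distances. Let

$$q(\lambda)=\inf_{x\in Q}\langle\lambda,f(x)\rangle,\qquad \Lambda=\{\lambda\in\Delta: q(\lambda)=g^*\}.$$

We have $q\le g^*$ on $\Delta$, and $\Lambda$ is nonempty by the minimax theorem.

For $\lambda\in\Delta$ and a node $v$, let $\lambda(v)$ be the sum of the coordinates of $\lambda$ at the leaves $j\preceq v$. We say that $y\in Y$ *represents* $\lambda$ if $\lambda(v'')=y^v\lambda(v)$ at every kink. Each $y$ represents exactly one vector, and $\lambda_k$ denotes the one represented by $y_k$. Each $\mu\in\Delta$ has a representative $u$, and $u^v$ is unique where $\mu(v)>0$. Hence we may define

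$$D(\mu,y)=\tfrac12\sum_v\mu(v)(u^v-y^v)^2,\qquad V(y)=\inf_{\mu\in\Lambda}D(\mu,y),$$

the sum being over the kinks. Both lie in $[0,m/2]$. If $y$ represents $\lambda$, then

$$\mu(v)(u^v-y^v)=(1-y^v)[\mu(v'')-\lambda(v'')]-y^v[\mu(v')-\lambda(v')].$$

This identity, and the one with $\mu$ and $\lambda$ exchanged, give

$$\max\{\mu(v),\lambda(v)\}\,|u^v-y^v|\le\|\mu-\lambda\|. \tag{9}$$

The next lemma is the usual recursive formula for a dilated proximal step [7, 8], combined with the three-point inequality [6].

**Lemma 2.1.** *Let $y^+$ be obtained from $(a,y,c)$ as in (6), and let it represent $\lambda^+$. Then for all $\mu\in\Delta$,*

$$\langle\mu,a\rangle-D(\mu,y)/c\le G_r(a,y,c)-D(\mu,y^+)/c, \tag{10}$$

*with equality for $\mu=\lambda^+$. Consequently $G_r$ is convex in $a$, its gradient is $\lambda^+$, and $\min_ja_j\le G_r\le\langle\lambda^+,a\rangle$.*

**Proof.** Let $u$ represent $\mu$. By the strong concavity of the maximand in (3),

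$$(1-u^v)G_{v'}+u^vG_{v''}-(u^v-y^v)^2/2c\le G_v-(u^v-y^{+v})^2/2c,$$

with equality if $u^v=y^{+v}$. Multiply by $\mu(v)$ and add over the kinks. The values at all kinks other than the root cancel, leaving (10).

Thus $G_r$ is the maximum over $\mu$ of the left side of (10), and the maximum is attained at $\lambda^+$. Since $G_r$ is differentiable by (4), the assertions on convexity and the gradient follow, as does the upper bound. For the lower bound take the $\mu$ represented by $y$. ∎

The gradient at $x_k$ of the objective in (5) is therefore the gradient of $\langle\lambda_{k+1},f(\cdot)\rangle$. So $x_k$ minimizes the latter function over $Q$, and

$$d_k=q(\lambda_{k+1})-D(\lambda_{k+1},y_k)/c_k. \tag{11}$$

Since $q(\mu)\le\langle\mu,f(x_k)\rangle$, inequality (10) gives

$$c_k[q(\mu)-d_k]\le D(\mu,y_k)-D(\mu,y_{k+1})\qquad\text{for all }\mu\in\Delta. \tag{12}$$

Put $e_k=g^*-d_k$ and $V_k=V(y_k)$. Taking $\mu=\lambda_k$ shows that $q(\lambda_k)\le d_k$. Together with (11), and with (12) for $\mu\in\Lambda$, this yields

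$$0\le e_{k+1}\le g^*-q(\lambda_{k+1})\le e_k,\qquad V_{k+1}+c_ke_k\le V_k. \tag{13}$$

If the $f_j$ are strongly convex with modulus $\nu$, then also

$$\tfrac\nu2|x_k-x^*|^2\le\langle\lambda_{k+1},f(x^*)\rangle-q(\lambda_{k+1})\le g^*-q(\lambda_{k+1})\le e_k. \tag{14}$$

We shall use Hoffman's theorem [9]: for a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

**Lemma 2.2.** *The set $\Lambda$ is a polytope, and $g^*-q(\lambda)\ge\sigma\operatorname{dist}(\lambda,\Lambda)^2$ on $\Delta$. If the $f_j$ are affine, then $g^*-q(\lambda)\ge\sigma\operatorname{dist}(\lambda,\Lambda)$ on $\Delta$.*

**Proof.** Let $a(\lambda)=g^*-\langle\lambda,f(x^*)\rangle\ge0$. Let $z(\lambda)$ be the projection of $-\sum_j\lambda(j)\nabla f_j(x^*)$ on the tangent cone of $Q$ at $x^*$. Then $|z(\lambda)|$ is the distance from that vector to the normal cone, which is polyhedral. Moreover, $\lambda\in\Lambda$ if and only if $a(\lambda)=0$ and $z(\lambda)=0$. So $\Lambda$ is a polytope, and Hoffman's theorem gives

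$$\operatorname{dist}(\lambda,\Lambda)\le K(a(\lambda)+|z(\lambda)|).$$

As $z$ is bounded, $Q$ is polyhedral and the gradients are locally Lipschitz, there is $\tau>0$ such that for all $\lambda\in\Delta$ we have $x^*+\tau z(\lambda)\in Q$ and

$$q(\lambda)\le\langle\lambda,f(x^*+\tau z(\lambda))\rangle\le g^*-a(\lambda)-\tfrac\tau2|z(\lambda)|^2.$$

The first inequality follows because $a$ is bounded.

In the affine case, write $Q$ as a polytope plus a finitely generated cone. This shows that $q$ is the minimum of finitely many linear functions on a polyhedron and is $-\infty$ elsewhere. Hoffman's theorem then gives the second inequality. ∎

Let $\eta_k^v=y_{k+1}^v-y_k^v$. Substituting (11) in (12) and expanding the squares, we obtain

$$c_k[q(\mu)-q(\lambda_{k+1})]\le\sum_vR_v, \tag{15}$$

where

$$R_v=\mu(v)(u^v-y_{k+1}^v)\eta_k^v+\tfrac12[\mu(v)-\lambda_{k+1}(v)](\eta_k^v)^2 .$$

By (9) and $|\eta_k^v|\le1$,

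$$|R_v|\le\tfrac32\|\mu-\lambda_{k+1}\|\,|\eta_k^v|. \tag{16}$$

If $\mu$ is a point of $\Lambda$ nearest to $\lambda_{k+1}$, then (15), (16) and Lemma 2.2 give $g^*-q(\lambda_{k+1})\le K/c_k^2$. In the strongly convex case (14) now gives $|x_k-x^*|\le K/c_k$. This argument concerns a single minimization and is valid for any $y_k\in Y$. It is the bound without updating quoted in the introduction.

## 3. Rate of convergence

By (13), we need a bound for $V(y)$ in terms of $\operatorname{dist}(\lambda,\Lambda)$. The nearest point of $\Lambda$ can be a poor choice of $\mu$, since at a kink of small weight a small change of $\lambda$ may require a large change of $y^v$. We choose instead a dual solution that gives such kinks no weight at all. For a set $S$ of kinks, possibly empty, let

$$\psi_S(\lambda)=\operatorname{dist}(\lambda,\Lambda)+\sum_{v\in S}\lambda(v).$$

**Lemma 3.1.** *There are $K$ and $\psi_0>0$ with the following property. If $\lambda\in\Delta$ and $\psi_S(\lambda)\le\psi_0$, then some $\mu\in\Lambda$ satisfies $\mu(v)=0$ for all $v\in S$ and $\|\mu-\lambda\|\le K\psi_S(\lambda)$.*

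**Proof.** If some $\mu\in\Lambda$ vanishes on $S$, apply Hoffman's theorem to the set of all such $\mu$. Otherwise $\psi_S$ has a positive minimum on $\Delta$, and we take $\psi_0$ below it. There are only finitely many sets $S$. ∎

**Proposition 3.2.** *There is $K$ such that, whenever $y$ represents $\lambda$,*

$$V(y)\le K\operatorname{dist}(\lambda,\Lambda)^{p/(p-1)}. \tag{17}$$

**Proof.** Let $\delta=\operatorname{dist}(\lambda,\Lambda)$. If $\delta=0$ then $V(y)=0$. Since $V$ is bounded, we may assume that $\delta$ is positive and smaller than any prescribed constant. Put

$$E=\delta^{p/(p-1)},\qquad \tau_i=E^{1-2^{-i}},\quad i=0,\dots,\ell.$$

Then $1=\tau_0>\tau_1>\dots>\tau_\ell=\delta$ and $\tau_{i+1}^2/\tau_i=E$.

From a kink $v$, descend repeatedly to a child of largest weight until a leaf is reached. The last kink $\hat v$ on this path is exposed, and

$$2^{-m}\lambda(v)\le\lambda(\hat v)\le\lambda(v). \tag{18}$$

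In particular $\lambda(\hat r)\ge2^{-m}$, so at most $\ell-1$ exposed kinks have weight below $2^{-m}$. The $\ell$ open intervals $(\tau_{i+1},2^{-m}\tau_i)$, $0\le i<\ell$, are disjoint and lie below $2^{-m}$. Hence one of them, say the $i$th, contains the weight of no exposed kink.

Let $S=\{v:\lambda(\hat v)\le\tau_{i+1}\}$. By (18),

$$\lambda(v)\le2^m\tau_{i+1}\quad(v\in S),\qquad \lambda(v)\ge2^{-m}\tau_i\quad(v\notin S).$$

Since $\delta\le\tau_{i+1}\le E^{1/2}$, we have $\psi_S(\lambda)\le K\tau_{i+1}\le\psi_0$ for small $\delta$. Take $\mu$ from Lemma 3.1. The kinks in $S$ contribute nothing to $D(\mu,y)$. For the others, two applications of (9) give

$$\mu(v)(u^v-y^v)^2\le\frac{\|\mu-\lambda\|^2}{\lambda(v)}\le K\frac{\tau_{i+1}^2}{\tau_i}=KE.$$

Adding over these kinks proves (17). ∎

**Proposition 3.3.** *Under the standing assumptions there is $K$, depending only on the problem, $T$, $c_0$ and $\beta$, such that for every $y_0\in Y$ and every $k$,*

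$$0\le g^*-d_k\le KC_k^{-2\theta}.$$

*If the $f_j$ are strongly convex, then also $|x_k-x^*|\le KC_k^{-\theta}$.*

**Proof.** Let $\omega=p/(p-2)$, so that $1+1/\omega=2(p-1)/p$ and $1+\omega=2\theta$. By (13), Lemma 2.2 and Proposition 3.2, $e_k\ge\sigma V_{k+1}^{1+1/\omega}$. Therefore

$$V_{k+1}+\sigma c_kV_{k+1}^{1+1/\omega}\le V_k. \tag{19}$$

We claim that $V_k\le AC_k^{-\omega}$ if $A$ is large. This holds for $k=0$ when $A\ge mc_0^\omega/2$. The left side of (19) increases with $V_{k+1}$, so the induction step is valid provided that

$$(1+c_{k+1}/C_k)^\omega\le1+\sigma A^{1/\omega}c_k/C_{k+1}.$$

By (7), $c_{k+1}/C_k\le\beta$ and $c_{k+1}/C_k\le\beta(1+\beta)c_k/C_{k+1}$. Thus the left side is at most $1+Kc_k/C_{k+1}$, and the claim follows.

Given $k$, let $j\le k$ be the largest index with $c_j+\dots+c_k\ge C_k/2$. Then $C_j>C_k/2$, and (13) gives

$$\tfrac12C_ke_k\le\sum_{i=j}^kc_ie_i\le V_j\le A(C_k/2)^{-\omega}.$$

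This is the first assertion. The second follows from (14). ∎

If $\Lambda$ consists of one point, (9) gives $V(y)\le K\operatorname{dist}(\lambda,\Lambda)^2$. In place of (19) we then have $V_{k+1}\le V_k/(1+\sigma c_k)$, and $e_k\le V_k/c_k$ tends to zero at least geometrically. The examples below must therefore have more than one dual solution.

## 4. Attainment of the rate

**Proposition 4.1.** *For every bracketing $T$ with $m\ge3$ leaves there are linear forms $h_j$ on $\mathbf R^{m-\ell}$ and a vector $y_0\in Y$ with the following property. For $f_j(x)=\frac12|x|^2+h_j(x)$, $Q=\mathbf R^{m-\ell}$, and any sequence satisfying (7), there is $\sigma>0$ such that*

$$|x_k-x^*|\ge\sigma C_k^{-\theta},\qquad g^*-d_k\ge\sigma C_k^{-2\theta}\qquad\text{for all }k. \tag{20}$$

We shall arrange that the method reduces to the ordinary proximal iteration for a convex function with a valley that is flat to order $p$. Each exposed kink squares its input, and each fork composes the functions produced by its two subtrees.

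By (3), exchanging the children of a kink $v$ and replacing $y^v$ by $1-y^v$ does not change the method. We may therefore assume that *the left child of every exposed kink is a leaf*. Let $\rho(v)$ be the rightmost leaf below $v$.

We use one coordinate $x^0$, and one coordinate $x^b$ for each fork $b$, so that $n=m-\ell$. Sums over $b$ run over forks, and $[\,\cdot\,]$ around a statement is its indicator. Define

$$h_j(x)=x^0[j=\rho(r)]+\sum_bx^b\big([j=\rho(b')]-[j\preceq b'']\big). \tag{21}$$

The form at the leftmost leaf is zero, so $x^*=0$ and $g^*=0$.

From a kink $v$, move up as long as the current node is a right child. This ends at the root or at the left child of a fork $b$. Put $i(v)=0$ in the first case and $i(v)=b$ in the second. For any node $v$ put $\kappa_v(x)=-\sum_{b:\,v\preceq b''}x^b$. For a kink $v$ and the leaves $j\preceq v$, formula (21) becomes

$$h_j(x)=\kappa_v(x)+x^{i(v)}[j=\rho(v)]+\sum_{b\preceq v}x^b\big([j=\rho(b')]-[j\preceq b'']\big). \tag{22}$$

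For $s\in\mathbf R^n$ define

$$H_v(s)=G_v(h(s),0,1),\qquad t^v(s)=H_{v''}(s)-H_{v'}(s),\qquad\Phi(s)=H_r(s),$$

$$\Omega=\{s:\ 0<t^v(s)<1\text{ at every kink }v\}.$$

By Lemma 2.1, $\Phi$ is convex and continuously differentiable. Write $\chi(t)=\tilde\gamma(t,0,1)$. This function is nonnegative, vanishes for $t\le0$, and equals $t^2/2$ on $[0,1]$.

Put $\phi_v=H_v(s)-\kappa_v(s)$ and, at a kink, $\xi_v=s^{i(v)}$. Then $\phi$ is $0$ at a leaf $v'$ and is $\xi_v$ at a leaf $v''$. At the kinks,

$$\begin{aligned}
t^v&=\phi_{v''},&\phi_v&=\chi(t^v)&&\text{if $v$ is exposed},\\
t^v&=\phi_{v''}-s^v-\phi_{v'},\quad&\phi_v&=\phi_{v'}+\chi(t^v)\quad&&\text{if $v$ is a fork}.
\end{aligned} \tag{23}$$

Here $\xi_{v''}=\xi_v$ if $v''$ is a kink, and $\xi_{v'}=s^v$ if $v$ is a fork. Thus $\phi_v$ depends only on $\xi_v$ and the $s^b$ with $b\preceq v$. Also $\phi_v\ge0$ at every kink, so $\Phi=\phi_r\ge0=\Phi(0)$.

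**Lemma 4.2.**

(a) *If $s\in\Omega$ and $\xi=s^0$, then $0<\xi<1$, $0<s^b\le\xi^2$ for all forks $b$, and $\sigma\xi^p\le\Phi(s)\le\xi^2$.*

(b) *For every $\xi\in(0,1)$ there is $s\in\Omega$ with $s^0=\xi$.*

(c) *For every $\xi\in(0,1)$ there is $\bar s\in\mathbf R^n$ with $\bar s^0=\xi$, $0\le\bar s^b\le\xi^2$ for all forks $b$, and $\Phi(\bar s)\le\xi^p$.*

**Proof.** We prove the statements by induction for the subtree at each kink $v$, with $\xi_v,\phi_v,p_v$ in place of $\xi,\Phi,p$. Here $p_v$ is $2$ raised to the number of exposed kinks in the subtree.

If both children of $v$ are leaves, then $t^v=\xi_v$, $\phi_v=\chi(\xi_v)$ and $p_v=2$, so all three statements hold. If $v$ is any other exposed kink, then $p_v=2p_{v''}$, and they follow from those for $v''$ by the first line of (23). Now let $v$ be a fork, so that $p_v=p_{v'}p_{v''}$.

(a) We have

$$s^v+\phi_{v'}+t^v=\phi_{v''}\le\xi_v^2,$$

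and the three terms on the left are positive. So $s^v\le\xi_v^2$ and $\phi_v\le\xi_v^2$. The coordinates of the forks $b\preceq v'$ are at most $(s^v)^2\le\xi_v^2$, and those of the forks $b\preceq v''$ are covered by the hypothesis for $v''$. Furthermore,

$$\sigma(s^v)^{p_{v'}}\le\phi_{v'}\le\phi_v\le1,\qquad (t^v)^2\le2\phi_v .$$

As $p_{v'}\ge2$, each of the three terms is at most $K\phi_v^{1/p_{v'}}$. Hence $\phi_v\ge\sigma\phi_{v''}^{\,p_{v'}}\ge\sigma\xi_v^{p_v}$.

(b) Apply (b) to $v''$, put $s^v=\phi_{v''}/3$, and apply (b) to $v'$. By (a), $0<\phi_{v'}\le(s^v)^2<s^v$. So $0<t^v<1$.

(c) Apply (c) to $v''$, put $\bar s^v=\xi_v^{p_{v''}}$, and apply (c) to $v'$. Then $t^v\le0$, so $\phi_v=\phi_{v'}\le\xi_v^{p_v}$. ∎

Fix $\varepsilon\in(0,\frac12)$ such that $t^v(s)<1$ for all $v$ when $|s|\le\varepsilon$.

**Lemma 4.3.** *Let $s\in\Omega$, $|s|\le\varepsilon$ and $c>0$. Let $s^+$ minimize $\Phi(z)+|z-s|^2/2c$. Then $s^+\in\Omega$ and $|s^+|\le|s|$. One step of (5), (6) from $y=t(s)$ with parameter $c$ produces*

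$$x=(s^+-s)/c=-\nabla\Phi(s^+),\qquad y^+=t(s^+). \tag{24}$$

**Proof.** First let $s,s^+$ be any two points with $t(s),t(s^+)\in Y$, and put $x=(s^+-s)/c$. When $y+ct\in[0,1]$ we have $\tilde\gamma(t,y,c)=[(y+ct)^2-y^2]/2c$. Induction from the leaves therefore gives

$$G_v(h(x),t(s),c)=[H_v(s^+)-H_v(s)]/c, \tag{25}$$

and the update (6) at $x$ is $t(s^+)$. Passing from $h(x)$ to $f(x)$ adds $\frac12|x|^2$ to every $G_v$ and leaves the update unchanged.

Let $t(s^+)$ represent $\lambda$. By Lemma 2.1, the gradient at $x$ of the objective in (5) is

$$x+\sum_j\lambda(j)\nabla h_j=x+\nabla\Phi(s^+).$$

This vanishes if $s^+$ is the proximal point of the lemma. The objective is strongly convex, so (24) holds whenever the proximal point satisfies $t(s^+)\in Y$.

The inequality $|s^+|\le|s|$ holds because the proximal map is nonexpansive and fixes $0$. It remains to show that $s^+\in\Omega$. The point $s^+$ depends continuously on $c$ and tends to $s$ as $c\to0$. Suppose it leaves $\Omega$, and consider the smallest $c$ at which it does. Then all $t^v(s^+)$ lie in $[0,1)$, so (24) and (25) hold. By (21),

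$$x^0=-\lambda(\rho(r)),\qquad x^b=\lambda(b'')-\lambda(\rho(b')). \tag{26}$$

Choose a kink $v$ with $t^v(s^+)=0$ and with no such kink above it. Then $\lambda(v')>0$ and $\lambda(v'')=0$. By (26), $x^{i(v)}\ge0$, and $x^b=0$ for $b\preceq v''$. If $v$ is a fork, then also $x^v=-\lambda(\rho(v'))\le0$.

In what follows, $G$ is evaluated at $(h(x),t(s),c)$ and $\kappa=\kappa_v(x)$. Formula (22) shows that $h_j(x)\ge\kappa$ for all $j\preceq v''$. Lemma 2.1 for this subtree gives $G_{v''}\ge\kappa$.

If $v$ is exposed, then $G_{v'}=\kappa$. If $v$ is a fork, Lemma 2.1 for the subtree at $v'$, together with (22) and (26), gives

$$\lambda(v')(G_{v'}-\kappa)\le\sum_{j\preceq v'}\lambda(j)(h_j(x)-\kappa)=-(x^v)^2-\sum_{b\preceq v'}(x^b)^2\le0.$$

In both cases $G_{v''}\ge G_{v'}$. By (25), $t^v(s^+)\ge t^v(s)>0$, a contradiction. ∎

**Proof of Proposition 4.1.** By Lemma 4.2(a), (b) there is $s_0\in\Omega$ with $|s_0|\le\varepsilon$. Take $y_0=t(s_0)$. By Lemma 4.3, $y_k=t(s_k)$ for all $k$, where $s_k\in\Omega$, $|s_k|\le\varepsilon$, and

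$$s_{k+1}=s_k+c_kx_k,\qquad x_k=-\nabla\Phi(s_{k+1}).$$

Write $\xi_k=s_k^0\in(0,\frac12)$. This sequence is nonincreasing by (26).

Let $\bar s$ be the point of Lemma 4.2(c) with $\bar s^0=2\xi_{k+1}$. Its other coordinates differ from those of $s_{k+1}$ by at most $4\xi_{k+1}^2$. Since $\Phi$ is convex and nonnegative,

$$(2\xi_{k+1})^p\ge\Phi(\bar s)\ge-\langle x_k,\bar s-s_{k+1}\rangle\ge-x_k^0\,\xi_{k+1}-4\sqrt n\,\xi_{k+1}^2|x_k|.$$

Now $-c_kx_k^0=\xi_k-\xi_{k+1}$, so

$$\xi_k/\xi_{k+1}\le1+2^pc_k\xi_{k+1}^{p-2}+\zeta_k,\qquad\zeta_k=4\sqrt n\,c_k|x_k|. \tag{27}$$

Proposition 3.3 and $\theta>1$ give $\sum\zeta_k\le K\sum c_kC_k^{-\theta}<\infty$.

Put $z_k=\xi_k^{-(p-2)}$. This sequence is nondecreasing, and (27) reads

$$z_{k+1}\le z_k(1+2^pc_k/z_{k+1}+\zeta_k)^{p-2}.$$

If $z_{k+1}\ge c_k$, the expression in parentheses is bounded independently of $k$. Its power is then at most $1+Kc_k/z_{k+1}+K\zeta_k$, and so

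$$z_{k+1}\le(1+K\zeta_k)z_k+Kc_k.$$

With $K\ge1$ this also holds if $z_{k+1}<c_k$. Since $\prod(1+K\zeta_k)$ converges, $z_{k+1}\le KC_k$. That is, $\xi_{k+1}\ge\sigma C_k^{-1/(p-2)}$.

Finally, convexity, $\Phi(0)=0$ and Lemma 4.2(a) give

$$\sigma\xi_{k+1}^p\le\Phi(s_{k+1})\le|x_k|\,|s_{k+1}|\le\sqrt n\,\xi_{k+1}|x_k|.$$

Thus $|x_k|\ge\sigma\xi_{k+1}^{p-1}\ge\sigma C_k^{-\theta}$. The bound for $g^*-d_k$ follows from (14). ∎

For the bracketing (2) the example has one variable:

$$f_1=\dots=f_{m-1}=\tfrac12x^2,\qquad f_m=\tfrac12x^2+x,\qquad \Phi(s)=2(s/2)^p\quad(0\le s\le1).$$

The coincidence of the functions is immaterial. One may add a variable $z$ and a term $jz^2$ to $f_j$, and every minimizer in (5) will have $z=0$.

The initial multipliers above are special, and we make no claim about randomly chosen ones. However, at the cost of one function, slow convergence also occurs from $y_0=0$, the starting point used in the experiments of [2].

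**Corollary 4.4.** *Let $m\ge4$ and let (7) hold. For the bracketing (2) there are strongly convex quadratics $f_1,\dots,f_m$ of one variable for which the method started at $y_0=0$ satisfies (20), with $\theta$ computed from $p=2^{m-2}$.*

**Proof.** Let $f_2,\dots,f_m$, $\Phi$ and $t$ be those of the preceding example with $m-1$ functions. For small $s_1>0$ put $x_0=s_1/c_0$ and $f_1(x)=\frac12x^2+a_1x-a_0$, where

$$a_1=-4x_0-3\Phi'(s_1),\qquad a_0=a_1x_0+[\tfrac34-\Phi(s_1)]/c_0.$$

As $s_1\to0$, we have $a_1\to0$ and $a_0\to3/(4c_0)$. So $x^*=0$ and $g^*=0$ for small $s_1$.

By (25) with $s=0$, the update at $x_0$ gives $t(s_1)$ at the inner kinks and $\frac34$ at the root. The derivative of the objective at $x_0$ is $x_0+\frac14a_1+\frac34\Phi'(s_1)=0$, so $x_0$ is the first iterate.

For $k\ge1$, let $x_k$ and $s_{k+1}$ be generated from $s_1$ by the problem without $f_1$. The argument of the root kink at $x_k$ is

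$$[\Phi(s_{k+1})-\Phi(s_k)]/c_k-a_1x_k+a_0 .$$

This exceeds $1/(2c_0)$ for all $k\ge1$ if $s_1$ is small, because $0<s_{k+1}\le s_k\le s_1$ and $|x_k|\le s_1/c_0$. By induction, the update at $x_k$ gives the root multiplier the value $1$, and hence gives $f_1$ the weight $0$. By Lemma 2.1, $x_k$ is then also the minimizer for the full problem. The proof of Proposition 4.1 now yields (20). ∎

## 5. Finite termination for affine functions

The ordinary method of multipliers solves linear programs in finitely many steps [3, 15]. The usual argument relies on the multiplier steps tending to zero, which can fail here at kinks whose weight tends to zero. Lemma 3.1 allows those kinks to be removed, so that for affine functions the dual conclusion holds for every bracketing.

**Proposition 5.1.** *Let the standing assumptions hold and let the $f_j$ be affine. For every $T$ and $y_0$ there is $\bar k$ such that $\lambda_k=\lambda_{\bar k}\in\Lambda$ and $d_k=g^*$ for all $k\ge\bar k$. For such $k$, the point $x_k$ solves (1) whenever it is the only minimizer in (5).*

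**Proof.** By (11) and (13),

$$\sum_kD(\lambda_{k+1},y_k)\le\sum_kc_ke_k<\infty.$$

Hence $\lambda_{k+1}(v)(\eta_k^v)^2\to0$ for every $v$. Also $\operatorname{dist}(\lambda_{k+1},\Lambda)\to0$, by (13) and Lemma 2.2.

Suppose that $\lambda_{k+1}\notin\Lambda$ for infinitely many $k$. Pass to a subsequence of these indices along which every $\eta_k^v$ converges, and let $S$ be the set of kinks at which the limit is not zero. Along the subsequence, $\psi_k=\psi_S(\lambda_{k+1})$ is positive and tends to zero.

For large $k$, use in (15) the vector $\mu$ that Lemma 3.1 assigns to $\lambda_{k+1}$ and $S$. For $v\in S$ we have $R_v=-\frac12\lambda_{k+1}(v)(\eta_k^v)^2$. Applying (16) to the other kinks and Lemma 2.2 to the left side, we get

$$\sigma c_0\operatorname{dist}(\lambda_{k+1},\Lambda)+\tfrac12\sum_{v\in S}\lambda_{k+1}(v)(\eta_k^v)^2\le K\psi_k\sum_{v\notin S}|\eta_k^v|.$$

The left side is at least a fixed positive multiple of $\psi_k$, whereas the right side is $o(\psi_k)$. This is a contradiction.

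Thus $\lambda_k\in\Lambda$ for all large $k$, and then $d_k=g^*$ by (13). By (11), $D(\lambda_{k+1},y_k)=0$. This means that $y_k$ represents $\lambda_{k+1}$, so $\lambda_{k+1}=\lambda_k$. The objective in (5) is at most $g$ and has minimum $g^*$, so it is minimized by every solution of (1). The last assertion follows. ∎

The uniqueness condition cannot be omitted. Take $f=(0,-x,x)$ on $Q=\mathbf R$, the bracketing (2), $c_k=1$ and $y_0=0$. At $x_k=(-1)^k/2$ the smoothed inner maximum is $0$, so $x_k$ is a minimizer in (5). The outer multiplier stays at $0$ and the inner one alternates between $0$ and $1$. Here $d_k=g^*=0$ for all $k$, but $g(x_k)=\frac12$.
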